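\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\setlength{\parindent}{0in}
\parskip 7.2pt

\title[Two-subspace projection and even moments]{Two-subspace Projection Dominates Randomized Kaczmarz Exactly in the Even Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-subspace Kaczmarz method of Needell and Ward projects the estimate onto the common solution space of two random equations. From any starting point this does at least as well as projecting onto the two equations in turn. We ask whether the advantage survives iteration. We show that the $p$th moment of the two-subspace error decays at least as fast as that of the randomized Kaczmarz error, on every system, if and only if $p$ is an even integer. For $0<p\le 2$ the worst-case slowdown is exactly $2/p$. In the almost sure sense the slowdown is unbounded: on an explicit $5\times 3$ system the standard method reaches the exact solution in finitely many steps and the two-subspace method never does. The results on moments hold for blocks of any size.
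\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $Ax=b$ be a consistent real system whose $m\times n$ matrix has rows $a_1,\dots,a_m$. We call $A$ \emph{admissible} if $m>n\ge3$, its rank is $n$, its rows have unit norm, and no two rows are parallel. A step of the randomized Kaczmarz method draws an index $r$ uniformly and projects the estimate $x_k$ onto the $r$th equation. This multiplies the error $x_k-x$ by
$$
P_r=I-a_ra_r^T .
$$
Strohmer and Vershynin~\cite{SV} proved that for any matrix of full column rank with unit rows,
\begin{equation}\label{eq:SV}
\E\|x_k-x\|_2^2\le\Big(1-\frac1R\Big)^k\|x_0-x\|_2^2,
\qquad \frac1R=\lambda_{\min}\Big(\frac1mA^TA\Big).
\end{equation}

The two-subspace method of Needell and Ward~\cite{NW} draws a uniform pair of distinct indices $r,s$ and enforces both equations at once. It multiplies the error by
$$
Q_{r,s}=\text{the orthogonal projection onto }\{a_r,a_s\}^\perp .
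$$
Since $Q_{r,s}=Q_{r,s}P_sP_r$, we have
\begin{equation}\label{eq:onestep}
\|Q_{r,s}z\|_2\le\|P_sP_rz\|_2\qquad\text{for all }z.
\end{equation}
By estimating the gap in~\eqref{eq:onestep}, Needell and Ward improve the factor $(1-1/R)^2$ for two standard steps to $(1-1/R)^2-D/R$, where $D\ge0$ depends on the correlations between rows. Mean square bounds for larger blocks appear in~\cite{NT,GR,DNRY}, among many others.

Less is known about exact rates and other measures of the error. Agaskar, Wang and Lu~\cite{AWL} compute the exact mean square error of the standard method using Kronecker products, and distinguish its exponent from that of a typical run. Chen and Powell~\cite{CP} give almost sure rates for random measurements. Anderson, Collins, Haddock, Lok and Rebrova~\cite{ACHLR} use tensor powers to bound the higher even moments for a class of iterations that includes both methods.

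\subsection{Comparing the two methods}

A better upper bound does not make a method faster, and~\eqref{eq:onestep} cannot be iterated, because after one iteration the two methods are at different points. We therefore ask: \emph{can the two-subspace method converge more slowly than the standard method, and by how much?} To our knowledge this has not been studied.

Write $\|\cdot\|$ for the spectral norm. For a random matrix $M$ with $\|M\|\le1$, independent copies $M_1,M_2,\dots$, and $p>0$, set
$$
\Lambda_p(M)=-\lim_{k\to\infty}\frac1k\log\E\|M_k\cdots M_1\|^p .
$$
The limit exists by submultiplicativity. When it is finite, it is the true decay rate of the $p$th moment of the error, since the initial errors with a strictly better exponential rate form a proper subspace. As in~\cite{NW}, we charge two standard steps for one two-subspace iteration, and so we compare
$$
\alpha_p(A)=2\Lambda_p(P_r)\qquad\text{and}\qquad\beta_p(A)=\Lambda_p(Q_{r,s}).
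$$
Both are finite and positive (see Section~\ref{sec:main}). To reach high accuracy in the $p$th moment, the two-subspace method uses asymptotically $\alpha_p/\beta_p$ times as many rows as the standard method. Its worst-case slowdown is
$$
S(p)=\sup\{\alpha_p(A)/\beta_p(A): A\text{ admissible}\}.
$$

\begin{theorem}\label{thm:main}
Let $p>0$, and let $\theta$ be the fractional part of $p/2$.
\begin{enumerate}
\item[(a)] Every admissible matrix satisfies
$$
\beta_p(A)\ge\Big(1-\frac{2\theta(1-\theta)}{p}\Big)\alpha_p(A).
$$
\item[(b)] For $p\le2$ this bound is sharp: $S(p)=2/p$.
\item[(c)] If $p$ is an even integer then $S(p)=1$. For every other $p$ we have $S(p)>1$, and if $p>2$ then matrices with five columns suffice to show this.
\end{enumerate}
\end{theorem}

The growth of $S(p)$ as $p\to0$ suggests that no comparison is possible for a typical run. By the subadditive ergodic theorem~\cite{Ki}, $-\frac1k\log\|M_k\cdots M_1\|$ converges almost surely to a constant in $[0,\infty]$. We define $\alpha_{\rm as}$ and $\beta_{\rm as}$ by using this constant in place of $\Lambda_p$.

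\begin{theorem}\label{thm:as}
Let $A_*$ be the $5\times3$ matrix obtained by normalizing the rows
$$
(1,0,0),\quad(0,1,0),\quad(3,4,5),\quad(1,1,0),\quad(1,-1,10).
$$
From any $x_0$, the standard method almost surely reaches $x$ in finitely many steps. From $x_0=x+(0,0,1)$, the two-subspace method satisfies $\|x_k-x\|_2\ge5100^{-k}$ for all $k$, whichever pairs are drawn. Moreover, $\beta_{\rm as}(A)$ stays bounded and $\alpha_{\rm as}(A)\to\infty$ as $A\to A_*$.
\end{theorem}

\begin{remarks}
{\bfseries 1.} The case $p=2$ shows that the advantage suggested by the bound in~\cite{NW} holds for the true mean square rates of every system. For the mean error $\E\|x_k-x\|_2$, the two-subspace method can need nearly twice as many rows as the standard method.

{\bfseries 2.} The inequality $\beta_p<\alpha_p$ persists under small perturbations of $A$, by Theorem~\ref{thm:morris} below. Thus the slowdowns in both theorems occur on open sets of admissible matrices.

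{\bfseries 3.} Part (c) resembles the majorant property of Hardy and Littlewood~\cite{HL}, which holds in $L^p$ only for even $p$~\cite{Ba}. We do not use those results.
\end{remarks}

\subsection{Organization}
Section~\ref{sec:main} proves Theorem~\ref{thm:main} through a sequence of lemmas, and Section~\ref{sec:as} proves Theorem~\ref{thm:as}. Section~\ref{sec:ext} treats larger blocks and the case where both methods are given the same rows. Section~\ref{sec:discuss} discusses the results and what remains open.

\section{Main Results}\label{sec:main}

We use two elementary properties of $\Lambda_p$. First, a product of $j$ independent copies of $M$ has exponent $j\Lambda_p(M)$. Second,
\begin{equation}\label{eq:shape}
p\mapsto\Lambda_p\text{ is nondecreasing and concave, and }p\mapsto\Lambda_p/p\text{ is nonincreasing.}
\end{equation}
These three statements follow from $\|M\|\le1$, H\"older's inequality and Jensen's inequality, respectively.

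The exponents $\alpha_p$ and $\beta_p$ are finite, because a fixed nonzero projection is drawn $k$ times in a row with probability at least $m^{-2k}$. We have $\alpha_p>0$ by~\eqref{eq:SV} and~\eqref{eq:shape}, and $\beta_p>0$ will follow from part (a). We also need the following continuity theorem.

\begin{theorem}[{Morris~\cite[Theorem 2.1]{Mo}}]\label{thm:morris}
Let $M^{(1)},M^{(2)},\dots$ be random real $n\times n$ matrices of norm at most one that converge in distribution to $M$. Then $\Lambda_p(M^{(j)})\to\Lambda_p(M)$ for every $p>0$.
\end{theorem}

\subsection{Even moments}

For even $p$ the exponent is given by an eigenvalue. This is known in greater generality~\cite{Pr,Zh}, and we include the short proof for projections.

\begin{lemma}\label{lem:tensor}
If $M$ is a random orthogonal projection and $p$ is an even integer, then $e^{-\Lambda_p(M)}=\|\E M^{\otimes p}\|$.
\end{lemma}

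\begin{proof}
Put $T=\E M^{\otimes p}$ and $Z=M_k\cdots M_1$, so that $\E Z^{\otimes p}=T^k$. Since $T$ is symmetric, $\|T\|^k=\|T^k\|\le\E\|Z\|^p$. Since $p$ is even, $\E|Z_{ij}|^p=\E Z_{ij}^p$ is an entry of $T^k$, so it is at most $\|T\|^k$. Summing over $i,j$ gives $\E\|Z\|^p\le C\|T\|^k$, where $C$ depends only on $n$ and $p$.
\end{proof}

\begin{lemma}\label{lem:even}
Let $p$ be an even integer and $\rho=e^{-\alpha_p/2}$. Then
$$
e^{-\beta_p}\le\rho\,\frac{m\rho-1}{m-1}\le\rho^2 .
$$
In particular $\beta_p\ge\alpha_p$.
\end{lemma}

\begin{proof}
The matrices $\cP_r=P_r^{\otimes p}$ and $\cQ_{r,s}=Q_{r,s}^{\otimes p}$ are orthogonal projections, and the range of $\cQ_{r,s}$ lies in the ranges of both $\cP_r$ and $\cP_s$. Hence, in the semidefinite order,
$$
\cQ_{r,s}=\cP_r\cQ_{r,s}\cP_r\preceq\cP_r\cP_s\cP_r .
$$
Let $T=\frac1m\sum_r\cP_r$. By Lemma~\ref{lem:tensor} we have $\|T\|=\rho$, and clearly $1/m\le\rho\le1$. Therefore
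$$
\sum_r\sum_{s\ne r}\cQ_{r,s}\preceq\sum_r\big(m\cP_rT\cP_r-\cP_r\big)\preceq(m\rho-1)\,mT .
$$
Divide by $m(m-1)$ and apply Lemma~\ref{lem:tensor} to $Q_{r,s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $p<2$, then~\eqref{eq:shape} and Lemma~\ref{lem:even} give
$$
\beta_p\ge\tfrac p2\beta_2\ge\tfrac p2\alpha_2\ge\tfrac p2\alpha_p,
$$
which is the claim since $\theta=p/2$. If $p=2j+2\theta$ with $j\ge1$, they give
$$
\beta_p\ge(1-\theta)\beta_{2j}+\theta\beta_{2j+2}\ge(1-\theta)\alpha_{2j}+\theta\alpha_{2j+2}
\ge\Big((1-\theta)\frac{2j}{p}+\theta\Big)\alpha_p .
$$
Now substitute $2j=p-2\theta$.
\end{proof}

\subsection{Rows that only the two-subspace method can use}

Our examples are easiest to describe in continuous time. A \emph{clocked system} $\cU$ is a finite list of unit vectors in $\R^d$, each with a positive rate. Each vector $u$ has an independent Poisson clock of that rate, and $I-uu^T$ is applied whenever its clock rings. Let $Z_t$ be the product of the projections applied up to time $t$, and put $\Gamma_p(\cU)=\Lambda_p(Z_1)$. Since $\|Z_t\|$ is nonincreasing in $t$,
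\begin{equation}\label{eq:Gamma}
\E\|Z_t\|^p=e^{-t\Gamma_p(\cU)+o(t)} .
\end{equation}
The exponent $\Gamma_p$ is at most the total rate. It is multiplied by $c$ when all rates are, and by Theorem~\ref{thm:morris} it is continuous in the vectors and the rates. We write $\cU\cup\cV$ for the concatenation of two lists, with all rates unchanged.

Suppose a row differs slightly from a large cluster of nearly parallel rows. The standard method gains almost nothing from the difference, while the two-subspace method projects along it in full. The next lemma uses this to hide an arbitrary clocked system from the standard method.

\begin{lemma}\label{lem:transfer}
Let $\cU$ and $\cV$ be clocked systems in $\R^d$, where $d\ge2$ and the vectors of $\cU$ span $\R^d$. For all $p,\varepsilon>0$ there are an admissible matrix $A$ with $d+2$ columns and a number $c>0$ such that
$$
|c\,\alpha_p(A)-\Gamma_p(\cU)|<\varepsilon\qquad\text{and}\qquad|c\,\beta_p(A)-\Gamma_p(\cU\cup\cV)|<\varepsilon .
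$$
\end{lemma}

\begin{proof}
We may assume that all rates equal one and that no two vectors are parallel. To arrange this, approximate the rates by rationals, multiply them by a common denominator (which is absorbed into $c$), split each vector into copies of rate one, and perturb the copies slightly.

Let $h$ be the total number of vectors, let $m$ be large and even, and put $N=m-h$ and $\tau=N^{-1/8}$. In $\R^2$ let $w_l=(\cos\varphi_l,\sin\varphi_l)$, where $\varphi_l=lN^{-5/4}$ for $0\le l\le N$. The rows of $A$, in $\R^d\oplus\R^2$, are the $h$ \emph{special} rows
$$
(u,0)\quad(u\in\cU),\qquad\big(\tau v,\sqrt{1-\tau^2}\,w_0\big)\quad(v\in\cV),
$$
and the $N$ \emph{background} rows $(0,w_l)$, $1\le l\le N$. This matrix is admissible. Let $\Pi=I_d\oplus0$. All limits below are taken as $m\to\infty$.

\emph{The standard method.} The matrix $\frac1N\sum_{l=1}^Nw_lw_l^T$ has trace one and determinant
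$$
N^{-2}\sum_{1\le l<l'\le N}\sin^2(\varphi_l-\varphi_{l'})\ge c_0N^{-1/2}
$$
for an absolute constant $c_0>0$. Its least eigenvalue is therefore at least $c_0N^{-1/2}$. By~\eqref{eq:SV} in $\R^2$, a product $Y$ of at least $m^{3/4}$ independent uniform background projections satisfies
\begin{equation}\label{eq:background}
\E\|Y-\Pi\|^2\le2\big(1-c_0N^{-1/2}\big)^{m^{3/4}}\longrightarrow0 .
\end{equation}

Run $m$ standard steps. The number of special draws converges in distribution to a Poisson variable of mean $h$, and the special rows drawn are independent and uniform. Their sequence therefore converges in distribution to the sequence of rings of $\cU\cup\cV$ during $[0,1]$.

With probability $1-O(m^{-1/4})$, the runs of background draws before, between and after the special draws all have length at least $m^{3/4}$. Given the special draws and their positions, the background draws are independent and uniform. By~\eqref{eq:background}, replacing each run by $\Pi$ changes the product of all $m$ projections by an amount that tends to zero in probability.

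For a special row $r$, the matrix $\Pi P_r\Pi$ is either $(I-uu^T)\oplus0$ or $(I-\tau^2vv^T)\oplus0$, and the latter tends to $\Pi$. So the product of the $m$ projections converges in distribution to $Z_1\oplus0$, where $Z_1$ belongs to the system $\cU$ alone. Theorem~\ref{thm:morris} gives $\frac m2\alpha_p(A)\to\Gamma_p(\cU)$.

\emph{The two-subspace method.} Run $m/2$ iterations. An iteration contains exactly one special row with probability $(2h+o(1))/m$, and two with probability $O(m^{-2})$. The sequence of special rows thus has the same limit as before. With probability tending to one, each special row is paired with a background row, and that iteration is preceded and followed by iterations with two background rows. Two distinct background rows span $0\oplus\R^2$, so their projection $Q$ is exactly $\Pi$.

If $(u,0)$ is paired with $(0,w_l)$, then $\Pi Q\Pi=(I-uu^T)\oplus0$. If the row belonging to $v\in\cV$ is paired with $(0,w_l)$, then $Q=I-(0,w_l)(0,w_l)^T-yy^T$, where $y$ is the normalization of
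$$
\Big(\tau v,\ \sqrt{1-\tau^2}\,\big(w_0-\ip{w_0}{w_l}w_l\big)\Big).
$$
The second component has norm at most $\varphi_N=\tau^2$. Hence $y\to(v,0)$ and $\Pi Q\Pi\to(I-vv^T)\oplus0$, uniformly in $l$. The product of the $m/2$ projections therefore converges in distribution to $Z_1\oplus0$ for the system $\cU\cup\cV$, and Theorem~\ref{thm:morris} gives $\frac m2\beta_p(A)\to\Gamma_p(\cU\cup\cV)$.
\end{proof}

It remains to find clocked systems that are slowed down by additional projections.

\subsection{Moments below two}

Let $\mathcal E_d$ be the clocked system consisting of the coordinate vectors $e_1,\dots,e_d$, each with rate one. Here $\|Z_t\|$ equals one if some clock has not yet rung, and zero otherwise. Thus $e^{-t}\le\E\|Z_t\|^p\le de^{-t}$, and
\begin{equation}\label{eq:basis}
\Gamma_p(\mathcal E_d)=1\qquad\text{for all }p>0 .
\end{equation}
As long as the error is spread over many coordinates, however, its norm decays only like $e^{-t/2}$. We add projections that keep spreading the error while removing little of it.

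\begin{lemma}\label{lem:small}
For $0<p<2$ and $\varepsilon>0$ there are $d\ge2$ and a clocked system $\cV$ in $\R^d$ such that $\Gamma_p(\mathcal E_d\cup\cV)\le p/2+\varepsilon$.
\end{lemma}

\begin{proof}
Choose $q$ with $\max(p,3/2)<q<2$ and $s>0$ such that $p/q+3s\le p/2+\varepsilon$, and put $\gamma=p/q\in(0,1)$. Let $\cV$ consist of the vectors $\xi/\sqrt d$ for $\xi\in\{\pm1\}^d$, each with rate $sd\,2^{-d}$. The generator of the process $Z_tz$ is
$$
\mathcal Lf(z)=\sum_{i=1}^d\big[f(z-z_ie_i)-f(z)\big]+sd\,\E\Big[f\Big(z-\frac\sigma d\xi\Big)-f(z)\Big],
$$
where $\xi$ is uniform on $\{\pm1\}^d$ and $\sigma=\ip{\xi}{z}$. We will show that for large $d$ the function $f(z)=\|z\|_q^p$ satisfies
\begin{equation}\label{eq:drift}
\mathcal Lf\ge-(\gamma+3s)f .
\end{equation}
Since $\frac{\mathrm d}{\mathrm dt}\E f(Z_tz)=\E\,\mathcal Lf(Z_tz)$, this gives $\E f(Z_tz)\ge e^{-(\gamma+3s)t}f(z)$. The lemma then follows from~\eqref{eq:Gamma} and the equivalence of norms on $\R^d$.

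By homogeneity we may assume $\|z\|_q=1$. Put $\nu=\|z\|_2^2\le1$. We use the inequality
\begin{equation}\label{eq:power}
(1+y)^\gamma\ge1+\gamma y-y^2\qquad(y\ge-1).
\end{equation}
For $y\ge0$ it follows from Taylor's theorem. For $y<0$ it follows from the binomial series $(1+y)^\gamma=1+\gamma y-\sum_{k\ge2}c_k|y|^k$, in which $c_k\ge0$ and $\sum_{k\ge2}c_k=1-\gamma$. By~\eqref{eq:power}, the first sum in $\mathcal Lf(z)$ is at least
\begin{equation}\label{eq:coord}
-\gamma\sum_i|z_i|^q-\sum_i|z_i|^{2q}\ge-\gamma-\nu .
\end{equation}

For the second term, let $g_i=\sgn(z_i)|z_i|^{q-1}$ and define $X$ and $Y$ by
$$
\Big\|z-\frac\sigma d\xi\Big\|_q^q=1+X+Y,\qquad X=-\frac{q\sigma}{d}\ip{\xi}{g}.
$$
Then $Y$ is a sum of $d$ Taylor remainders. For real $a$ and $y\ne0$ these obey
\begin{equation}\label{eq:remainder}
\frac{q(q-1)}2\,y^2(|a|+|y|)^{q-2}\le|a+y|^q-|a|^q-q\sgn(a)|a|^{q-1}y\le2|y|^q .
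\end{equation}
The lower bound comes from the integral form of the remainder. The upper bound holds because $\sgn(a)|a|^{q-1}$ is H\"older continuous with exponent $q-1$ and constant $2$.

We have $\E X=-q\ip{z}{g}/d=-q/d$. Since $|\sigma|\le\|z\|_1\le d^{1-1/q}$, the average over $i$ of $|z_i|+|\sigma|/d$ is at most $2d^{-1/q}$. The function $y\mapsto y^{q-2}$ is convex and decreasing on $(0,\infty)$, so~\eqref{eq:remainder} and Jensen's inequality give
$$
Y\ge\frac{q(q-1)}2\,\frac{\sigma^2}{d^2}\cdot d\,\big(2d^{-1/q}\big)^{q-2}\ge\frac14\sigma^2d^{2/q-2},
$$
where we used $q>3/2$. Hence $\E Y\ge\frac14\nu d^{2/q-2}$.

Next we bound second moments. Recall that $\E\ip{\xi}{y}^4\le3\|y\|_2^4$ for every vector $y$. H\"older's inequality gives $\|g\|_2^2\le d^{2/q-1}$, so $\E X^2\le12d^{2/q-3}$ by the Cauchy--Schwarz inequality. By~\eqref{eq:remainder} we have $0\le Y\le2d^{1-q}|\sigma|^q$, so $\E Y^2\le12d^{2-2q}$. Thus for all large $d$, independently of $z$,
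$$
d\,\E(X+Y)^2\le24\big(d^{2/q-2}+d^{3-2q}\big)\le1 .
$$
Applying~\eqref{eq:power} with $y=X+Y$ and adding~\eqref{eq:coord}, we obtain
$$
\mathcal Lf(z)\ge-\gamma-\nu+s\Big(-p+\frac\gamma4\,\nu\,d^{2/q-1}-1\Big).
$$
Since $q<2$, we can take $d$ so large that $s\gamma d^{2/q-1}\ge4$. The terms containing $\nu$ then have a nonnegative sum, and~\eqref{eq:drift} follows from $p+1\le3$.
\end{proof}

\subsection{Moments above two}

For $p>2$ we use a different mechanism. Let $\psi(t)=\sgn(t)|t|^{p-1}$. The next lemma is a version of the fact that entrywise powers need not preserve positive semidefiniteness. The test matrices go back to FitzGerald and Horn~\cite{FH}, and signed powers are treated in~\cite{GKR}.

\begin{lemma}\label{lem:kernel}
If $p>2$ is not an even integer, there are finitely many nonzero reals $z_i$ and reals $g_i$ such that
$$
\sum_ig_i=0\qquad\text{and}\qquad\sum_{i,j}g_ig_j\,\psi(1+z_iz_j)<0 .
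$$
\end{lemma}

\begin{proof}
Take $g_i=(-1)^i\binom ki$ and $z_i=(i+1)h$ for $0\le i\le k$, with $k\ge1$ and $h>0$. Then $\sum_ig_iz_i^l$ vanishes for $0\le l<k$ and equals $\pm k!\,h^k$ for $l=k$.

If $p$ is not an integer, let $k=\lfloor p\rfloor+1$, so that $\binom{p-1}{k}<0$. As $h\to0$, the double sum equals
$$
\sum_{l\ge0}\binom{p-1}{l}\Big(\sum_ig_iz_i^l\Big)^2=\binom{p-1}{k}(k!)^2h^{2k}+O(h^{2k+2}),
$$
which is negative for small $h$.

If $p$ is odd, let $k=p$ and $h=1$, and put $F(z)=\sum_ig_i\psi(1+z_iz)$. Since $\psi(t)=t^{p-1}$ for $t>0$, we have $F(z)=0$ for all $z>0$. In particular the double sum is zero. At $z_*=-1/(p+\frac12)$, the number $1+z_iz_*$ is negative only for $i=p$, so
$$
F(z_*)=-2g_p(1+z_pz_*)^{p-1}\ne0 .
$$
Append the points $z_*$ and $\frac12$ with coefficients $t$ and $-t$. The double sum becomes $2tF(z_*)+O(t^2)$, which is negative for small $t$ of the appropriate sign.
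\end{proof}

\begin{lemma}\label{lem:large}
If $p>2$ is not an even integer, there are clocked systems $\cU$ and $\cV$ in $\R^3$ such that $\cU$ spans $\R^3$ and $\Gamma_p(\cU\cup\cV)<\Gamma_p(\cU)$.
\end{lemma}

\begin{proof}
Take $z_i,g_i$ from Lemma~\ref{lem:kernel}, indexed by $1\le i\le J$, and let $y_i=(1,z_i,\varepsilon g_i)$, where $\varepsilon>0$ will be fixed below. The vector $y_i/\|y_i\|_2^2$ is the projection of $e_1$ onto the line through $y_i$. Let $u_i$ be the normalization of the nonzero vector $e_1-y_i/\|y_i\|_2^2$, and put $B_i=I-u_iu_i^T$. Then
$$
B_ie_1=y_i/\|y_i\|_2^2\qquad\text{and}\qquad\ip{u_i}{e_1}\ne0 .
$$
Put $\omega_i=\|y_i\|_2^{2p}$ and $W=\sum_i\omega_i$. For $L\in\{1,2\}$ and small $\eta>0$, let $\cU_L$ consist of $e_2$ with rate $1$, $e_3$ with rate $L$, and each $u_i$ with rate $\eta\omega_i$. These vectors span $\R^3$, and $\cU_2$ is equivalent to $\cU_1$ with one more copy of $e_3$ of rate one. So it suffices to show that $\Gamma_p(\cU_2)<\Gamma_p(\cU_1)$. We will expand both exponents to second order in $\eta$.

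Over an interval in which no $u_i$ rings, the product of the projections is one of the matrices $D_{ab}=\operatorname{diag}(1,a,b)$ with $a,b\in\{0,1\}$. By the choice of $\omega_i$, we have $\omega_i|\ip{e_1}{B_ie_1}|^p=1$ and
\begin{equation}\label{eq:K}
K_{ab}:=\sum_{i,j}\omega_i\omega_j|\ip{e_1}{B_iD_{ab}B_je_1}|^p=\sum_{i,j}\big|1+az_iz_j+b\varepsilon^2g_ig_j\big|^p .
\end{equation}
In particular $K_{00}=J^2$.

Let $\pi_{ab}(t)$ be the probability that the clocks of $e_2$ and $e_3$ produce $D_{ab}$ in time $t$. For $\kappa>0$ let $r_{ab}=\int_0^\infty e^{-\kappa t}\pi_{ab}(t)\,dt$. Explicitly,
$$
r_{11}=\frac1{\kappa+1+L},\qquad r_{10}=\frac1{\kappa+1}-r_{11},\qquad r_{01}=\frac1{\kappa+L}-r_{11},
$$
and $r_{00}=1/\kappa-\bar r$, where $\bar r=r_{11}+r_{10}+r_{01}\le2$. Consider
$$
\mathcal I(\kappa)=\int_0^\infty e^{(\eta W-\kappa)t}\,\E\|Z_t\|^p\,dt .
$$
Condition on the times and labels of the rings of the $u_i$. The factor $e^{-\eta Wt}$ in their density cancels $e^{\eta Wt}$, and we can integrate over the gaps between rings separately. This expresses $\mathcal I(\kappa)$ as the sum, over all $\ell\ge0$ and all words
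$$
D^{(\ell)}B_{i_\ell}D^{(\ell-1)}\cdots B_{i_1}D^{(0)},\qquad D^{(j)}\in\{D_{00},D_{01},D_{10},D_{11}\},
$$
of the $p$th power of the norm of the word times its weight. The weight has a factor $\eta\omega_i$ for each letter $B_i$ and a factor $r_{ab}$ for each letter $D_{ab}$.

Assume $\eta W\le1/4$, so that $\eta W\bar r\le1/2$. The words not containing $D_{00}$ then have a finite sum. Cut every other word at the occurrences of $D_{00}=e_1e_1^T$. Because this matrix has rank one, the norm factors over the pieces. Each of the two end pieces, which may be empty, contributes in total a factor in $[1,\infty)$. A piece $C$ between consecutive occurrences begins and ends with a letter $B_i$, and it contributes its weight times $|\ip{e_1}{Ce_1}|^p$. By~\eqref{eq:K}, the sum over all such pieces is
$$
\Phi=\eta J+\eta^2\sum_{ab\ne00}r_{ab}K_{ab}+O(\eta^3),
$$
uniformly in $\kappa>0$. Summing over the number of pieces gives a geometric series with ratio $r_{00}\Phi$. Hence
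\begin{equation}\label{eq:renewal}
\mathcal I(\kappa)<\infty\iff r_{00}\Phi<1\iff\kappa>\frac{\Phi}{1+\bar r\Phi}.
\end{equation}

For $0<\kappa\le2\eta J$, the numbers $r_{11},r_{10},r_{01}$ are within $O(\eta)$ of their values at $\kappa=0$. In this range $\Phi/(1+\bar r\Phi)=\eta J+\eta^2H_L+O(\eta^3)$, where
\begin{align*}
H_L&=\sum_{ab\ne00}r_{ab}\big|_{\kappa=0}\,(K_{ab}-K_{00})\\
&=K_{10}-K_{00}+\frac{K_{11}-K_{10}}{1+L}+\frac{K_{01}-K_{00}}{L(1+L)} .
\end{align*}
By~\eqref{eq:Gamma}, $\mathcal I(\kappa)$ is finite when $\eta W-\kappa<\Gamma_p(\cU_L)$ and infinite when $\eta W-\kappa>\Gamma_p(\cU_L)$. Applying~\eqref{eq:renewal} at $\kappa=\eta J+\eta^2H_L\pm C_0\eta^3$, with $C_0$ a large constant, we conclude that
\begin{equation}\label{eq:expansion}
\Gamma_p(\cU_L)=\eta(W-J)-\eta^2H_L+O(\eta^3)\qquad\text{as }\eta\to0 .
\end{equation}

It remains to choose $\varepsilon$. The derivative of $|t|^p$ is $p\psi(t)$, so as $\varepsilon\to0$,
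\begin{align*}
K_{11}-K_{10}&=p\varepsilon^2\sum_{i,j}g_ig_j\psi(1+z_iz_j)+o(\varepsilon^2),\\
K_{01}-K_{00}&=p\varepsilon^2\Big(\sum_ig_i\Big)^2+o(\varepsilon^2).
\end{align*}
By Lemma~\ref{lem:kernel} we can therefore fix $\varepsilon$ so that
$$
H_2-H_1=-\tfrac16(K_{11}-K_{10})-\tfrac13(K_{01}-K_{00})>0 .
$$
Then~\eqref{eq:expansion} gives $\Gamma_p(\cU_2)<\Gamma_p(\cU_1)$ for all small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Lemma~\ref{lem:transfer} with $\cU=\mathcal E_2$ and $\cV$ empty shows that $S(p)\ge1$ for all $p$. Together with part (a), this gives $S(p)=1$ for even $p$.

For $p<2$, part (a) gives $S(p)\le2/p$. The reverse inequality follows from Lemma~\ref{lem:transfer} with $\cU=\mathcal E_d$ and $\cV$ as in Lemma~\ref{lem:small}, using~\eqref{eq:basis} and letting $\varepsilon\to0$.

For $p>2$ not an even integer, Lemmas~\ref{lem:transfer} and~\ref{lem:large} give an admissible matrix with five columns and $\beta_p<\alpha_p$.
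\end{proof}

\section{Almost Sure Convergence}\label{sec:as}

We now verify the example of Theorem~\ref{thm:as}. The argument is independent of Section~\ref{sec:main}.

\begin{proof}[Proof of Theorem~\ref{thm:as}]
We have $P_2P_1=e_3e_3^T$ and
$$
P_3e_3=\tfrac1{10}(-3,-4,5)=-\tfrac7{20}(1,1,0)+\tfrac1{20}(1,-1,10).
$$
The last two rows of $A_*$ are orthogonal, so $P_5P_4$ annihilates their span. Hence $P_5P_4P_3P_2P_1=0$. The standard method almost surely draws $1,2,3,4,5$ consecutively at some time, and from then on its error is zero.

In $\R^3$ we have $Q_{r,s}=n_{r,s}n_{r,s}^T$, where $n_{r,s}$ is the normalized cross product of rows $r$ and $s$. Consider the cross products of the five integer rows. Their first two coordinates are divisible by $5$, because the third coordinate of every row is. Their third coordinates, for the pairs $r<s$ in lexicographic order, are
$$
1,\ 4,\ 1,\ -1,\ -3,\ -1,\ -1,\ -1,\ -7,\ -2,
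$$
and none of these is divisible by $5$. The inner product of any two of the cross products is therefore a nonzero integer. Each cross product has squared norm at most $50\cdot102=5100$, so
\begin{equation}\label{eq:normals}
|\ip{n_{r,s}}{n_{r',s'}}|\ge1/5100\qquad\text{for any two pairs.}
\end{equation}
The initial error is $e_3=n_{1,2}$. Every later error is a multiple of some $n_{r,s}$, and by~\eqref{eq:normals} each iteration multiplies its norm by at least $1/5100$.

For $A$ near $A_*$, the bound~\eqref{eq:normals} holds with $10^{-4}$ on the right, so $\beta_{\rm as}(A)\le\log10^4$. For the standard method, divide the steps into consecutive groups of five. By the law of large numbers, the group $1,2,3,4,5$ occurs with frequency $5^{-5}$. Thus
$$
\alpha_{\rm as}(A)\ge-2\cdot5^{-6}\log\|P_5P_4P_3P_2P_1\|,
$$
and the right side tends to infinity as $A\to A_*$.
\end{proof}

\section{Further extensions}\label{sec:ext}

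The block Kaczmarz method with $\ell$ rows draws a uniform $\ell$-element set $B$ of indices and multiplies the error by the projection $Q_B$ onto $\{a_i:i\in B\}^\perp$. Larger blocks do not change our conclusions.

\begin{theorem}\label{thm:block}
Fix $\ell\ge3$. Theorem~\ref{thm:main} remains true, over admissible matrices with $m\ge\ell$, when $\alpha_p$ and $\beta_p$ are replaced by $\ell\Lambda_p(P_r)$ and $\Lambda_p(Q_B)$. (The latter may be infinite, in which case the ratio is read as zero.)
\end{theorem}

\begin{proof}
Let $p$ be even, keep the notation of Lemma~\ref{lem:even}, and put $\cQ_B=Q_B^{\otimes p}$. If $|B|=j<m$, then
$$
\sum_{s\notin B}\cQ_{B\cup\{s\}}\preceq\sum_{s\notin B}\cQ_B\cP_s\cQ_B=m\cQ_BT\cQ_B-j\cQ_B\preceq(m-j)\rho\,\cQ_B .
$$
Averaging over $B$ and using induction gives $\|\E\cQ_B\|\le\rho^\ell$ for blocks of size $\ell$. Part (a) follows from Lemma~\ref{lem:tensor} and~\eqref{eq:shape} as before.

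In the proof of Lemma~\ref{lem:transfer}, take $m$ divisible by $\ell$ and run $m/\ell$ block iterations. The sequence of special rows has the same limit, and with probability tending to one no block contains two of them. A block with no special row has projection $\Pi$. A block with one special row contains at least two background rows, so its projection is exactly $(I-uu^T)\oplus0$ or $(I-vv^T)\oplus0$. Thus Lemma~\ref{lem:transfer} holds for blocks, and parts (b) and (c) follow.
\end{proof}

The two methods of Theorem~\ref{thm:main} also differ in their sampling, since only the standard method can repeat a row within a pair. This is not the source of the slowdown. The conclusions are the same if both methods receive the same pairs, as in~\eqref{eq:onestep}.

\begin{theorem}\label{thm:same}
Theorem~\ref{thm:main} remains true when $\alpha_p$ is replaced by $\Lambda_p(P_sP_r)$, where $(r,s)$ is a uniform pair of distinct indices.
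\end{theorem}

\begin{proof}
For even $p$, the mean of $(P_sP_r)^{\otimes p}$ is $(mT^2-T)/(m-1)$, which has the eigenvalue $\mu=\rho(m\rho-1)/(m-1)$. A product $Z$ of $k$ independent copies of $P_sP_r$ therefore satisfies $\E\|Z\|^p\ge\|\E Z^{\otimes p}\|\ge\mu^k$. By Lemma~\ref{lem:even} we get $\Lambda_p(P_sP_r)\le\beta_p$, and part (a) follows as before.

In the proof of Lemma~\ref{lem:transfer}, run $m/2$ pairs of standard steps. A pair of background steps reduces the norm at least as much as its first step does, and that step is uniform. So~\eqref{eq:background} holds for runs of at least $m^{3/4}$ background pairs. The background partner $s$ of a special row has no effect in the limit, because $\Pi P_s=P_s\Pi=\Pi$. Hence $\frac m2\Lambda_p(P_sP_r)\to\Gamma_p(\cU)$, and parts (b) and (c) follow.
\end{proof}

\section{Discussion}\label{sec:discuss}

Needell and Ward derive their method by relaxing the first of two Kaczmarz steps, with the parameter that minimizes the next error. Theorem~\ref{thm:same} describes the long-run effect of this greedy choice. In every even moment it is at least as good as not relaxing at all. In every other moment there are systems on which it is worse.

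Lemmas~\ref{lem:small} and~\ref{lem:large} also say something about the standard method alone: extra projections onto valid equations can slow it down, even when they are supplied at no cost. Holroyd~\cite{Ho} found a phenomenon of the same kind for Glauber dynamics, where extra updates can delay mixing.

These are worst-case statements about asymptotic rates, and they do not conflict with the gains proved and observed in~\cite{NW}. The matrices behind Theorem~\ref{thm:main} have very many rows, and we have not tried to minimize their size.

\subsection{Future Work}
For $p>2$ not an even integer, we have proved only that
$$
1<S(p)\le\frac{p}{p-2\theta(1-\theta)}\le\frac{2p}{2p-1},
$$
and the exact value is open. Also, although almost all rows in Lemma~\ref{lem:transfer} are nearly parallel, the coherence parameter $\delta=\min_{r\ne s}|\ip{a_r}{a_s}|$ of~\cite{NW} is zero or small in all our examples. It would be interesting to determine the worst-case slowdown, in particular the almost sure one, as a function of $\delta$.

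\end{document}
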